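\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Chow and Rashevskii with measurable brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a measure-theoretic Chow--Rashevskii theorem for Sobolev vector fields whose flows obey Liouville's formula. The hypothesis is a one-sided H\"ormander condition, in which the brackets of highest order need not be weakly differentiable, continuous or bounded. It covers two locally bounded $W^{1,2}_{loc}$ fields in $\R^3$ with $\det(X_1,X_2,[X_1,X_2])\geq c>0$, and in this class of flows the exponent $2$ cannot be lowered. For locally bounded $W^{1,2}_{loc}$ fields satisfying the condition in step two, we also prove a weak type subelliptic estimate for bounded functions, of the optimal order $1/2$.
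\end{abstract}

\keywords{Chow--Rashevskii theorem, H\"ormander condition, Sobolev vector fields, subelliptic estimates, regular Lagrangian flows}

\maketitle

\section{Introduction}

If the iterated Lie brackets of some smooth vector fields span $\R^d$ everywhere, then any two points can be joined by following the flows of these fields. This is the Chow--Rashevskii theorem. Its analytic counterpart is the subelliptic estimate \cite{H,RoS}: a function differentiable along the fields has a fractional derivative in every direction. Both conclusions make sense for Sobolev vector fields, whose flows are provided by the DiPerna--Lions theory \cite{DL}. The trouble lies in the hypothesis, since the bracket of two Sobolev fields is only a measurable function.

Kryzhevich, Stepanov and Trevisan \cite{KST} single out the model case of two fields $X_1,X_2$ in $\R^3$. They observe that linear independence of $X_1,X_2,[X_1,X_2]$ almost everywhere is not enough, and propose to quantify it. Their theorem says that almost every point can be reached from any set of positive measure. It requires, however, that the spanning brackets be themselves Sobolev and form a matrix with a Sobolev inverse. In the model case this is a restriction on second derivatives, which even Lipschitz fields need not satisfy. Other versions of the theorem start from Lipschitz or smoother fields. Continuous brackets are treated in \cite{BBP,MM}. Bounded measurable brackets are treated by Rampazzo and Sussmann \cite{RS} and by Feleqi, Gupta and Rampazzo \cite{FGR}, who impose the rank condition on convex hulls of values of the brackets. These arguments use pointwise expansions of the flows, which are not available for Sobolev fields.

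In this paper we show that in the model case one square integrable derivative is enough. If $X_1,X_2\in W^{1,2}_{loc}\cap L^\infty_{loc}$ generate flows obeying Liouville's formula (as they do when they have bounded divergence and at most linear growth), then the condition
\begin{equation}\label{eq_det}
\det(X_1,X_2,[X_1,X_2])\geq c>0\quad\text{a.e.}
\end{equation}
implies that almost every point is reached from any set of positive measure. For each $p<2$ this is false in $W^{1,p}_{loc}$, by an example with unbounded divergence. It is also false, even for Lipschitz fields, if only the modulus of the determinant is bounded below. The exponent $2$ has recently been identified as the threshold in the opposite problem as well, that of commutation of flows with vanishing bracket \cite{BT}.

The general result, Theorem~\ref{th_chow}, holds in any dimension, for any number of fields and for brackets of any length. Its hypothesis asks that some brackets, \emph{after correction by a measurable, suitably integrable combination of bounded Sobolev fields already at our disposal}, form a matrix which stays away from zero in a fixed convex cone of matrices of full rank. This includes the hypotheses of \cite{KST} and of \cite{RS}, and needs no differentiability of the divergences. The conclusion is of the same measure-theoretic kind as in \cite{KST}.

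The method is quantitative. For locally bounded $W^{1,2}_{loc}$ fields satisfying the hypothesis with brackets of length two, Theorem~\ref{th_sub} shows that a bounded function with square integrable derivatives along the fields has half a derivative in weak $L^2$. This is the same order as for smooth fields. It yields a control time which is uniform over the initial sets of given measure in a given ball.

We start from the idea of \cite{KST} that the characteristic function of the reachable set solves the stationary transport equation for each field and each bracket. Two difficulties then arise. First, a measurable matrix cannot be inverted inside a distributional equation. We replace the inversion by a monotonicity formula along the heat flow. Here we are close to the theory of cone-valued solutions of linear PDEs \cite{ADHRS,GRS}, in which the heat flow was used by Gennaioli and Rindler \cite{GR}; see also \cite{DGPR}. Second, the measurable correction destroys the transport equations. It cannot be dispensed with: \eqref{eq_det} says nothing about the component of the bracket along $X_1$ and $X_2$, which is unbounded and has no sign. Most of the work goes into averaging this component out at the critical integrability.

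\section{Notation and preliminaries}

\subsection{Basic notation}
We write $|E|$ for the Lebesgue measure of a set, $B_r(x)$ for open balls, $B_r:=B_r(0)$, and $p'$ for the exponent conjugate to $p$. Matrices carry the Euclidean norm, their divergence is taken row by row, and $(a\otimes b)_{ij}:=a_ib_j$. The heat semigroup is $P_t:=e^{t\Delta}$.

We fix an even mollifier $0\leq\eta\in C_0^\infty(B_1)$ which is positive on $\bar B_{1/2}$, and let $v_\eps$ be the corresponding mollification of $v$ at scale $\eps$. We also fix a smooth nondecreasing $\theta\colon\R\to[0,1]$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$.

\subsection{Vector fields and their Lie brackets}
If $V$ and $\dv V$ are in $L^{q'}_{loc}$ and $b\in W^{1,q}_{loc}$, $1\le q\le\infty$, then by mollifying $b$ one gets
\begin{equation}\label{eq_prod}
\dv(bV)=b\dv V+V\cdot\nabla b.
\end{equation}
If $V$ and $\dv V$ are locally integrable and $w$ is bounded, the derivative of $w$ along $V$ is the distribution
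\[
Vw:=\dv(wV)-w\dv V.
\]
For $U\in W^{1,q}_{loc}$ and $V\in W^{1,q'}_{loc}$ we set $[U,V]:=DV\,U-DU\,V$ and
\[
\{U,V\}:=[U,V]+(\dv U)V-(\dv V)U=\dv(V\otimes U-U\otimes V).
\]
The field $\{U,V\}$ is divergence free, being the divergence of an antisymmetric matrix. Up to sign it is the boundary of the current $U\wedge V$; compare \cite{AMS}.

Throughout, $X_1,\dots,X_k\in W^{1,1}_{loc}(\R^d;\R^d)$ are given.

\begin{definition}\label{def_L}
Let $\Lie$ be the smallest linear space of vector fields which contains $X_1,\dots,X_k$ and has the following properties.
\begin{itemize}
\item[(i)] If $V\in\Lie$, both $V$ and $\dv V$ are in $L^{q'}_{loc}$, and $b\in W^{1,q}_{loc}$ for some $q\in[1,\infty]$, then $bV\in\Lie$.
\item[(ii)] If $U\in\Lie\cap W^{1,q}_{loc}$ and $V\in\Lie\cap W^{1,q'}_{loc}$ for some $q\in(1,\infty)$, then $\{U,V\}\in\Lie$. If in addition $\dv[U,V]\in L^1_{loc}$, then $[U,V]\in\Lie$.
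\end{itemize}
\end{definition}

All the elements of $\Lie$, and their divergences, are locally integrable.

\subsection{Flows}

\begin{definition}\label{def_flow}
A Liouville flow of $X\in W^{1,1}_{loc}(\R^d;\R^d)$ is a Borel map $(t,x)\mapsto e^{tX}(x)$ on $\R\times\R^d$ such that
\begin{itemize}
\item[(i)] for a.e.\ $x$ the curve $t\mapsto e^{tX}(x)$ is a locally absolutely continuous integral curve of $X$ starting at $x$, and $\dv X$ is locally integrable along it;
\item[(ii)] $e^{tX}\circ e^{sX}=e^{(t+s)X}$ a.e., for all $t,s\in\R$;
\item[(iii)] with $J_t:=\exp\int_0^t\dv X(e^{sX})\,ds$, for all $t$ and all Borel $\psi\geq0$ one has
\[
\int\psi(e^{tX})J_t\,dx=\int\psi\,dx.
\]
\end{itemize}
\end{definition}

By (iii), preimages of null sets are null. If $\dv X\in L^\infty_{loc}$ and $|X(x)|\leq C(1+|x|)$, then the regular Lagrangian flow of $X$ is a Liouville flow. For compactly supported fields this is part of the DiPerna--Lions theory \cite{DL,AC}. The general case follows by a cutoff, since trajectories starting in a bounded set stay bounded for bounded times.

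\subsection{Cones}
We call $K\subset\R^{m\times d}$ an \emph{elliptic cone} if it is a nonzero closed convex cone, contains no line, and all its nonzero elements have rank $d$. Examples are the ray through the identity matrix $\mathrm{Id}$, and the cone over any compact convex set of matrices of rank $d$. By separation and compactness, there are a linear functional $\rho$ and a number $\kappa>0$ with
\begin{equation}\label{eq_cone}
|M|\leq\rho(M),\qquad \rho(M)|\xi|\leq\kappa|M\xi|\qquad\text{for all }M\in K,\ \xi\in\R^d.
\end{equation}

\section{Setting and main results}

Let $D\subset\R^d$ be a Borel set, and suppose that the $X_i$ have Liouville flows. To each composition $\phi=e^{t_1X_{i_1}}\circ\dots\circ e^{t_jX_{i_j}}$ associate the function equal to $|t_1|+\dots+|t_j|$ on $\phi(D)$ and to $+\infty$ elsewhere. Here $\phi(D)$ is understood as the preimage of $D$ under the inverse composition. The \emph{minimal time} $T_D$ is the essential infimum of all these functions. Then
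\[
E(D):=\{T_D<\infty\}
\]
is the essential union of the sets $\phi(D)$, that is, the reachable set of \cite{KST}. If $\tau$ is one of the above functions, then so is $\tau\circ e^{tX_i}+|t|$. The essential infimum is the infimum of a countable subfamily, so for every $t$ and $i$
\begin{equation}\label{eq_time}
T_D\leq T_D\circ e^{tX_i}+|t|\quad\text{and}\quad T_D\circ e^{tX_i}\leq T_D+|t|\qquad\text{a.e.}
\end{equation}

\begin{definition}\label{def_H}
The one-sided H\"ormander condition holds if every point of $\R^d$ lies in an open ball $\Omega$ for which there exist $p\in(1,\infty)$, an elliptic cone $K\subset\R^{m\times d}$, fields $Y_1,\dots,Y_n,Z_1,\dots,Z_m\in\Lie$ and functions $g_{\alpha i}$ with
\[
Y_i\in W^{1,p}(\Omega)\cap L^\infty(\Omega),\qquad Z_\alpha\in L^{p'}(\Omega),\qquad g_{\alpha i}\in L^{p'}(\Omega),
\]
such that the matrix $A$ with rows $Z_\alpha+\sum_ig_{\alpha i}Y_i$, $\alpha=1,\dots,m$, satisfies
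\begin{equation}\label{eq_A}
A(x)\in K\quad\text{and}\quad|A(x)|\geq1\qquad\text{for a.e.\ }x\in\Omega.
\end{equation}
The condition holds in step two if all $X_i$ are in $W^{1,2}_{loc}\cap L^\infty_{loc}$ and, in a ball $\Omega$ around every point, \eqref{eq_A} holds for some elliptic cone and some matrix with rows
\begin{equation}\label{eq_rows}
\sum_{i<j}b_{\alpha ij}[X_i,X_j]+\sum_ig_{\alpha i}X_i,\qquad b_{\alpha ij}\in W^{1,2}(\Omega)\cap L^\infty(\Omega),\quad g_{\alpha i}\in L^2(\Omega).
\end{equation}
\end{definition}

The second condition is a special case of the first. Indeed, extend $b_{\alpha ij}$ to $\R^d$, take $p=2$, $Y_i=X_i$, $Z_\alpha=\sum b_{\alpha ij}\{X_i,X_j\}$, and absorb the divergences in $g_{\alpha i}$.

\begin{example}\label{ex_det}
Let $d\ge3$ and $X_1,\dots,X_{d-1}\in W^{1,2}_{loc}\cap L^\infty_{loc}$. Put $W:=[X_1,X_2]$ and suppose that $h:=\det(X_1,\dots,X_{d-1},W)$ is locally bounded below by positive constants. Cramer's rule gives
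\[
he_\alpha=\det(X_1,\dots,X_{d-1},e_\alpha)\,W+\sum_i\det(X_1,\dots,e_\alpha,\dots,X_{d-1},W)\,X_i,
\]
where in the sum $e_\alpha$ replaces $X_i$. This is of the form \eqref{eq_rows}. So the condition holds in step two, with $A$ a constant multiple of $h\,\mathrm{Id}$. In particular it holds under \eqref{eq_det}.
\end{example}

We can now state the main results.

\begin{theorem}\label{th_chow}
Let the one-sided H\"ormander condition hold. Then
\begin{itemize}
\item[(i)] every $w\in L^\infty(\R^d)$ with $X_1w=\dots=X_kw=0$ is constant;
\item[(ii)] if all $X_i$ have Liouville flows, then $|\R^d\setminus E(D)|=0$ for every Borel set $D$ of positive measure.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th_sub}
Let the one-sided H\"ormander condition hold in step two, and let $O'\Subset O\subset\R^d$ be open sets. There is $C>0$ such that for every $w\in L^\infty(O)$ with $X_iw\in L^2(O)$, $i=1,\dots,k$, every $\tau>0$ and every $h\in\R^d$ with $|h|<1/C$,
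\begin{equation}\label{eq_sub}
\big|\{x\in O'\colon|w(x+h)-w(x)|>\tau\}\big|\leq\frac{C|h|}{\tau^2}\Big(\|w\|_{L^\infty(O)}+\sum_i\|X_iw\|_{L^2(O)}\Big)^2.
\end{equation}
In particular, for every $s\in(0,1/2)$,
\[
\|w\|_{W^{s,2}(O')}\leq C_s\Big(\|w\|_{L^\infty(O)}+\sum_i\|X_iw\|_{L^2(O)}\Big).
\]
\end{theorem}

\begin{remark}
The Sobolev--H\"ormander condition of \cite{KST} provides iterated brackets $Y_1,\dots,Y_d$, which belong to $\Lie$ by Definition~\ref{def_L}(ii). The matrix $Y$ with these rows satisfies $Y^{-1}\in W^{1,s}_{loc}$, while $Y_j$ and $\dv Y_j$ are in $L^{s'}_{loc}$. Hence $e_\alpha=\sum_j(Y^{-1})_{\alpha j}Y_j\in\Lie$. So that condition falls under the case $A=\mathrm{Id}$, $g=0$ of Definition~\ref{def_H}.
\end{remark}

\begin{remark}
For locally Lipschitz fields, the set-valued bracket of \cite{RS} at $x$ is the convex hull of the limits of $[X_i,X_j](y)$ as $y\to x$. The hypothesis of \cite{RS} is that the vectors $X_i(x)$, together with any choice of one element from each set-valued bracket, span $\R^d$. Near $x$, the matrix with rows $X_i$ and $[X_i,X_j]$ then lies a.e.\ in a compact convex set of matrices of rank $d$. So our condition holds in step two. The same argument verifies Definition~\ref{def_H} when one uses brackets of locally Lipschitz elements of $\Lie$, which is the type of hypothesis made in \cite{FGR}. In their Lipschitz setting, \cite{RS,FGR} reach every point, which we do not claim.
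\end{remark}

\subsection{An application: uniform control time}

\begin{corollary}
Let the one-sided H\"ormander condition hold in step two, and let all $X_i$ have Liouville flows. For all $R,\delta>0$ there is $T>0$ such that $|B_R\cap\{T_D>T\}|<\delta$ for every Borel set $D\subset B_R$ with $|D|\geq\delta$.
\end{corollary}

\begin{proof}
Otherwise there are sets $D_j$ such that $w_j:=\min(T_{D_j}/j,1)$ takes each of the values $0$ and $1$ on a subset of $B_R$ of measure at least $\delta$. By \eqref{eq_time} and Lemma~\ref{lm_flow} below, $|X_iw_j|\leq1/j$. By Theorem~\ref{th_sub}, a subsequence converges a.e.\ to some $w$. Then $X_iw=0$ for all $i$, and both $\{w=0\}$ and $\{w=1\}$ have measure at least $\delta$. This contradicts Theorem~\ref{th_chow}(i).
\end{proof}

\subsection{Sharpness}

\begin{example}[The exponent $2$]
For $s\neq0$ let $\vartheta(s):=\mathrm{sgn}(s)\log|s|$ and
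\[
a_1(s):=\sqrt{|s|}\cos\vartheta(s),\qquad a_2(s):=\sqrt{|s|}\sin\vartheta(s),
\]
and let $a_i(0):=0$. The fields $X_i:=e_i+a_i(x_3)e_3$, $i=1,2$, are continuous and belong to $W^{1,p}_{loc}(\R^3;\R^3)$ for all $p<2$. Almost everywhere,
\[
[X_1,X_2]=(a_1a_2'-a_2a_1')e_3=e_3,\qquad\det(X_1,X_2,[X_1,X_2])=1.
\]
The zeros of each $a_i$ accumulate at $0$ from both sides, and at $\pm\infty$. So $X_i$ is smooth and complete in each of the half-spaces $\{\pm x_3>0\}$. Its integral curves are unique and form a Liouville flow, which leaves both half-spaces invariant.

These fields have unbounded divergence. We do not know whether the exponent $2$ in Example~\ref{ex_det} can be lowered for fields with bounded divergence.
\end{example}

\begin{example}[The exponent $p'$]
In Definition~\ref{def_H} one cannot replace $g_{\alpha i}\in L^{p'}$ by $g_{\alpha i}\in L^s$ with $1\le s<p'$, even for divergence free fields. Let $d\geq2$ and $1/p'<\beta<1/s$. Take a Whitney covering of $\{x_d\neq0\}$ by balls $B_{r_j}(c_j)$, with $r_j$ comparable to $\min(1,|x_d|)$ on $B_{2r_j}(c_j)$. Split it into finitely many families $\mathcal J$, in each of which the doubled balls are disjoint. Let $V_\alpha\in C_0^\infty(B_2;\R^d)$ be divergence free and equal to $e_\alpha$ on $B_1$. The fields
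\[
X_{\mathcal J,\alpha}(x):=\sum_{j\in\mathcal J}r_j^\beta\,V_\alpha\Big(\frac{x-c_j}{r_j}\Big)
\]
are bounded, divergence free and in $W^{1,p}_{loc}$. Each $e_\alpha$ is a combination of them with coefficients bounded by $C(1+|x_d|^{-\beta})\in L^s_{loc}$. Yet their flows preserve $\{x_d>0\}$.
\end{example}

\begin{example}[The sign]
Fill almost all of $\{(x_1,x_3)\colon x_3\neq0\}$ with disjoint squares $\{|x_1-c_j|+|x_3-c_j'|<r_j\}$ contained in this set, with $r_j\leq1$. Put
\[
f:=\sup_j\,(r_j-|x_1-c_j|-|x_3-c_j'|)_+.
\]
The fields $X_1:=e_1$ and $X_2:=e_2+fe_3$ are Lipschitz, and $\det(X_1,X_2,[X_1,X_2])=\partial_1f=\pm1$ a.e. They are tangent to the plane $\{x_3=0\}$, which therefore cannot be crossed.
\end{example}

\begin{example}[The order $1/2$]
Let $X_1=e_1$ and $X_2=e_2+x_1e_3$, and let $0\ne\psi\in C_0^\infty(\R)$. The functions $\lambda^{-1/2}\psi(\lambda x_1)\sin(\lambda^2x_3)$, $\lambda\to\infty$, show that the last estimate of Theorem~\ref{th_sub} fails for $s>1/2$.
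\end{example}

\section{Proof of Theorems~\ref{th_chow} and~\ref{th_sub}}

\subsection{Basic idea of the proof}
Let $u$ be the characteristic function of an invariant set and let $v:=1-u$. Then $Vu=0$ for all $V\in\Lie$. After a cutoff, the $K$-valued matrix $M=uA$ therefore solves an equation of the form
\begin{equation}\label{eq_M}
\dv M=f+\sum_{i=1}^n\dv(g_i\otimes Y_i),\qquad f\in L^1,\quad g_i\in L^{p'}.
\end{equation}
We measure the interface between the set and its complement by
\begin{equation}\label{eq_Q}
Q(\eps):=\int_{\R^d}(v_\eps)^N|M|\,dx,
\end{equation}
where $N$ is a large exponent determined by $K$. Any actual interface makes $Q(\eps)$ at least of order $\eps$, and we show that $Q(\eps)=o(\eps)$.

If $g=0$, this follows from an inequality along the heat flow, Lemma~\ref{lm_heat}. To remove $g$ we average translates of $M$, which keeps its values in $K$. We do so in two ways.

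First we average along the fields $Y_i$ with frozen coefficients. This is too crude for the critical exponents, but it gives $Q(\eps)=O(\eps^\gamma)$ with a small $\gamma>0$.

Then we average over all the places where $v$, seen at scale $\eps$, has about the same shape. The weights of this average are built from $v$, so they are almost constant along the $Y_i$. This gives $Q(\eps)\leq C_0Q(\sigma\eps)+o(\eps)$ for every $\sigma\in(0,1)$, with $C_0$ independent of $\sigma$. The first bound allows us to iterate the second.

\subsection{Transport equations}
The next two lemmata extend the corresponding steps of \cite{KST} to fields whose divergence is not differentiable.

\begin{lemma}\label{lm_flow}
Let $X$ have a Liouville flow. If $w$ is a bounded Borel function and $|w\circ e^{tX}-w|\leq L|t|$ a.e.\ for every $t$, then $Xw$ is a function and $|Xw|\leq L$.
\end{lemma}

\begin{proof}
By Definition~\ref{def_flow}(ii),(iii), one has $\int w\,\psi(e^{sX})J_s\,dx=\int w(e^{-sX})\psi\,dx$ for every integrable Borel $\psi$. Let $\varphi\in C_0^\infty(\R^d)$. For a.e.\ $x$, the function $s\mapsto\varphi(e^{sX})J_s$ is locally absolutely continuous with derivative $\dv(\varphi X)(e^{sX})J_s$. By Fubini's theorem,
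\[
\int\big(w(e^{-tX})-w\big)\varphi\,dx=\int_0^t\!\!\int w(e^{-sX})\dv(\varphi X)\,dx\,ds.
\]
Dividing by $t$ and letting $t\to0$, we get $|\int w\dv(\varphi X)\,dx|\leq L\|\varphi\|_1$.
\end{proof}

\begin{lemma}\label{lm_lie}
If $u$ is bounded and $X_iu=0$ for all $i$, then $Vu=0$ for all $V\in\Lie$.
\end{lemma}

\begin{proof}
We check that both operations of Definition~\ref{def_L} preserve the equation. For (i), apply \eqref{eq_prod} to $uV$ and to $V$.

For (ii), Lemma~\ref{lm_comm} gives $U\cdot\nabla u_\eps\to0$ in $L^q_{loc}$ and $V\cdot\nabla u_\eps\to0$ in $L^{q'}_{loc}$. Hence
\[
\{U,V\}\cdot\nabla u_\eps=\dv\big((V\cdot\nabla u_\eps)U-(U\cdot\nabla u_\eps)V\big)\to0
\]
in distributions, and $(\{U,V\}-[U,V])\cdot\nabla u_\eps\to0$ in $L^1_{loc}$. On the other hand, $W\cdot\nabla u_\eps\to Wu$ in distributions whenever $W$ and $\dv W$ are locally integrable.
\end{proof}

\subsection{An inequality along the heat flow}
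Fix an elliptic cone $K$. Lemma~\ref{lm_bell} in the Appendix provides an exponent $N\geq4$ and a convex Lipschitz function $H$ on $K$ with
\begin{equation}\label{eq_H}
|M|\leq\rho(M)\leq H(M)\leq C|M|,
\end{equation}
such that $w^NH(M)$ is a Bellman function for the constraint $\dv M=0$. The technique of composing a Bellman function with heat extensions is borrowed from harmonic analysis, see \cite{PV}.

\begin{lemma}\label{lm_heat}
Let $0\leq w\in L^\infty(\R^d)$, and let $F\in L^\infty(\R^d;K)$ have bounded divergence. Then for $t>0$ one has everywhere
\[
(P_tw)^NH(P_tF)\leq P_t\big(w^NH(F)\big)+C\sqrt t\,\|w\|_\infty^N\,P_t|\dv F|,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
Adding to $F$ a constant element of $K$, which we then send to zero, we may assume $\inf\rho(F)>0$. Let $\mathcal B(w,M):=w^NH(M)$ and $U_s:=(P_sw,P_sF)$. By Lemma~\ref{lm_bell} and the bound $|\nabla P_sw|\leq Cs^{-1/2}\|w\|_\infty$, for $0<s<t$ we have
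\begin{align*}
\frac{d}{ds}P_{t-s}\mathcal B(U_s)&=-P_{t-s}\sum_jD^2\mathcal B(U_s)[\partial_jU_s,\partial_jU_s]\\
&\leq Cs^{-1/2}\|w\|_\infty^NP_{t-s}|P_s\dv F|\leq Cs^{-1/2}\|w\|_\infty^NP_t|\dv F|.
\end{align*}
It remains to integrate in $s$, noting that $U_s\to(w,F)$ boundedly a.e.\ as $s\to0$.
\end{proof}

\subsection{The interface estimate}
Both theorems are consequences of the following statement.

\begin{proposition}\label{pr_main}
Let $1<p<\infty$. Suppose that
\[
M\in L^{p'}(\R^d;K),\quad f\in L^1(\R^d;\R^m),\quad g_i\in L^{p'}(\R^d;\R^m),\quad Y_i\in(W^{1,p}\cap L^\infty)(\R^d;\R^d)
\]
have compact supports and satisfy \eqref{eq_M}. Let $v\colon\R^d\to[0,1]$ be measurable, with $vM=0$ a.e.\ and $Y_iv\in L^p$ for all $i$. Then the function \eqref{eq_Q} satisfies, for all $\eps>0$,
\[
Q(\eps)\leq C\mathcal E\eps,\qquad\text{where}\quad\mathcal E:=\|f\|_1+\sum_i\|g_i\|_{p'}\big(\|DY_i\|_p+\|Y_iv\|_p\big),
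\]
and $C$ depends only on $K$. If moreover
\begin{equation}\label{eq_extra}
vf=0\quad\text{and}\quad Y_1v=\dots=Y_nv=0,
\end{equation}
then $Q(\eps)=o(\eps)$ as $\eps\to0$.
\end{proposition}

\subsubsection{Averaging along frozen fields}

\begin{lemma}\label{lm_decay}
Under the assumptions of Proposition~\ref{pr_main}, $Q(r)=O(r^\gamma)$ as $r\to0$, where $\gamma:=1/(2d+4)$.
\end{lemma}

\begin{proof}
In this proof constants may depend on all the data, but not on $r\in(0,1)$. Put $\ell:=r^{1-\gamma}$ and $R:=\sqrt r$. Then $r\leq\ell\leq R$ and
\begin{equation}\label{eq_scales}
\max\big\{r/\ell,\ \ell/R,\ (\ell/r)^{d+1}R\big\}=r^\gamma.
\end{equation}
Let $Y$ be the matrix with columns $Y_i$, and let $\nu$ be the standard Gaussian measure on $\R^n$. For a $d\times n$ matrix $a$ with columns $a_i$ and $|a|\leq\|Y\|_\infty$, set
\[
S^a_sF(x):=\int F(x+sa\xi)\,d\nu(\xi).
\]
These operators commute with $P_t$ and with derivatives, and
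\[
S^a_sS^a_{s'}=S^a_{\sqrt{s^2+s'^2}},\qquad s\,(a_i\cdot\nabla)S^a_sF(x)=\int\xi_iF(x+sa\xi)\,d\nu(\xi).
\]
We shall show that
\[
\Psi(r):=\int\Phi_r(Y(x),x)\,dx,\qquad\text{where}\quad\Phi_r(a,\cdot):=(P_{r^2}v)^NH(P_{r^2}S^a_\ell M),
\]
is almost monotone in $r$.

\emph{Step 1: freezing.} Let $\Gamma_s$ be the probability density on $\R^d$ proportional to $e^{-|x|/s}$. Consider the measure $d\mm:=\Gamma_R(x-z)\,dx\,dz$, and denote by $\langle\cdot\rangle$ and $\|\cdot\|_{q,\mm}$ the integral and the $L^q$ norm with respect to it. Inside these, we always take $a=Y(z)$, write $S_s$ for $S^a_s$, and let operators act in $x$. Functions of $x$ alone keep their usual norms, and
\begin{equation}\label{eq_Ya}
\|Y-a\|_{p,\mm}\leq CR\|DY\|_p\le CR.
\end{equation}
Since $\Gamma_R(y+h)\leq e^{|h|/R}\Gamma_R(y)$, the operators
\[
P_t,\quad\sqrt t\,\nabla P_t\quad(t\leq r^2),\qquad S_s,\quad s\,(a_i\cdot\nabla)S_s\quad(s\leq\ell)
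\]
are bounded on each $L^q(\mm)$, uniformly in $r$. We shall also use
\begin{equation}\label{eq_Gam}
|\Gamma_R(y+h)-\Gamma_R(y)|\leq\frac{|h|}Re^{|h|/R}\,\Gamma_R(y).
\end{equation}

The gradient of the heat kernel at time $r^2$ is bounded by $Cr^{-d-1}e^{-|x|/\ell}$. Therefore $|\nabla P_{r^2}M(x+h)|\leq Cr^{-1}(\ell/r)^de^{|h|/\ell}(\Gamma_\ell*|M|)(x)$. As $H$ is Lipschitz, it follows that
\[
|\Phi_r(a,x)-\Phi_r(a',x)|\leq C(\ell/r)^{d+1}|a-a'|\,(\Gamma_\ell*|M|)(x).
\]
Take $a'=Y(x)$ and use H\"older's inequality, \eqref{eq_Ya} and \eqref{eq_scales}. The same argument applies to $\Phi_{r/2}$, with the same measure $\mm$. We obtain
\begin{equation}\label{eq_freeze}
|\langle\Phi_r\rangle-\Psi(r)|+|\langle\Phi_{r/2}\rangle-\Psi(r/2)|\leq Cr^\gamma.
\end{equation}

\emph{Step 2: almost invariance of $v$.} Let $t\in\{r^2/4,r^2\}$. The identity
\[
a_i\cdot\nabla P_tv=P_t\big(\dv(v(a_i-Y_i))+Y_iv+v\dv Y_i\big)
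\]
and \eqref{eq_Ya} give $\|a_i\cdot\nabla P_tv\|_{p,\mm}\leq CR/r$. Hence, for $s\leq\ell$,
\[
\|(P_tv)^N(\cdot-sa\xi)-(P_tv)^N\|_{p,\mm}\leq C|\xi|e^{C|\xi|}\,\ell R/r.
\]
For a function $F(z,x)$, change variables in $\langle(P_tv)^NS_sF\rangle$ so that the translation falls on $(P_tv)^N\Gamma_R$. The last bound, \eqref{eq_Gam} and \eqref{eq_scales} then give
\begin{equation}\label{eq_transfer}
\big|\langle(P_tv)^N(S_sF-F)\rangle\big|\leq Cr^\gamma\big(\|F\|_{p',\mm}+\|F\|_{1,\mm}\big).
\end{equation}

\emph{Step 3: almost monotonicity.} Let $t:=r^2/4$ and $F:=P_tS_\ell M$. By \eqref{eq_M},
\[
\dv F=P_tS_\ell f+\sum_iP_t(a_i\cdot\nabla)S_\ell g_i+\sum_iS_\ell P_t\dv\big(g_i\otimes(Y_i-a_i)\big).
\]
Thus $r\|\dv F\|_{1,\mm}\leq C(r+r/\ell+R)\leq Cr^\gamma$. For each $z$, apply Lemma~\ref{lm_heat} to $P_tv$ and $F$, with time $3t$. Integrating, and then using \eqref{eq_Gam} to remove $P_{3t}$, we get
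\[
\langle\Phi_r\rangle\leq\big\langle P_{3t}\big((P_tv)^NH(F)\big)\big\rangle+Cr^\gamma\leq\langle(P_tv)^NH(F)\rangle+Cr^\gamma.
\]
Put $\ell':=(r/2)^{1-\gamma}$ and $s:=(\ell^2-\ell'^2)^{1/2}$. By Jensen's inequality, $H(F)\leq S_sH(P_tS_{\ell'}M)$. So \eqref{eq_transfer} yields $\langle\Phi_r\rangle\leq\langle\Phi_{r/2}\rangle+Cr^\gamma$, and by \eqref{eq_freeze}
\begin{equation}\label{eq_mono}
\Psi(r)\leq\Psi(r/2)+Cr^\gamma.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq_H} and the linearity of $\rho$, the function $H(P_{r^2}S_\ell M)$ lies between $S_\ell P_{r^2}|M|$ and $CS_\ell P_{r^2}|M|$. Set $Q^*(r):=\int(P_{r^2}v)^NP_{r^2}|M|\,dx$. Then \eqref{eq_freeze} and \eqref{eq_transfer} give
\[
Q^*(r)-Cr^\gamma\leq\Psi(r)\leq CQ^*(r)+Cr^\gamma.
\]
As $r\to0$ we have $Q^*(r)\to\int v^N|M|\,dx=0$, hence $\Psi(r)\to0$. Summing \eqref{eq_mono} over dyadic scales, we find $\Psi(r)\leq Cr^\gamma$, and so $Q^*(r)\leq Cr^\gamma$. Finally, by the symmetry of $P_{r^2}$ and Jensen's inequality,
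\[
Q^*(r)\geq\int(P_{2r^2}v)^N|M|\,dx\geq cQ(r).\qedhere
\]
\end{proof}

\subsubsection{Averaging over places with the same shape}

\begin{lemma}\label{lm_iter}
Under the assumptions of Proposition~\ref{pr_main}, for all $\sigma\in(0,1)$ and $\eps>0$,
\[
Q(\eps)\leq C_0Q(\sigma\eps)+\eps\,\omega_\sigma(\eps),\qquad0\le\omega_\sigma(\eps)\leq C_\sigma\mathcal E.
\]
Here $C_0$ depends only on $K$, and $C_\sigma$ only on $K$ and $\sigma$. If \eqref{eq_extra} holds, then $\omega_\sigma(\eps)\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $\sigma$.

\emph{Step 1: shapes.} Cover $B_2$ by disjoint cubes $I_1,\dots,I_J\subset B_3$ of diameter $\sigma/4$. Choose smooth functions $\beta_j$ with $\mathbf 1_{I_j}\leq\beta_j\leq\mathbf 1_{2I_j}$, where $2I_j$ is the concentric doubled cube. The shape of $v$ near $x$ is recorded by the vector $\pi(x)$ with components
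\[
\pi_j(x):=\int\beta_j(z)v(x+\eps z)\,dz.
\]
Write $|\pi|_1:=\sum_j\pi_j$. The properties of $\eta$ give
\begin{equation}\label{eq_shape}
\begin{aligned}
v_\eps(x+\eps y)&\leq C|\pi(x)|_1&&\text{for }y\in B_1,\\
\pi_j(x)/|I_j|&\leq Cv_{\sigma\eps}(x+\eps y)&&\text{for }y\in I_j.
\end{aligned}
\end{equation}

Each point $\mu$ of the simplex $\{\mu\in[0,\infty)^J\colon|\mu|_1=1\}$ has the open neighborhood
\[
\{\mu'\colon\mu'_j>\mu_j/2\text{ whenever }\mu_j>0\}.
\]
Choose finitely many points $\mu^l$ whose neighborhoods cover the simplex, and a subordinate smooth partition of unity $\psi_l$. These choices depend only on $\sigma$ and $d$. Define
\[
w_l:=\sum_j\frac{\mu^l_j}{|I_j|}\mathbf 1_{I_j},\qquad\chi_l:=|\pi|_1^N\,\psi_l\Big(\frac\pi{|\pi|_1}\Big),
\]
with $\chi_l:=0$ where $\pi=0$. Each $w_l$ is a probability density on $B_3$. Each $\chi_l$ is a $C^1$ function of the bounded vector $\pi$, vanishing at $\pi=0$. Where $\chi_l>0$ we have $|\pi|_1\mu^l_j\leq2\pi_j$ for all $j$. So \eqref{eq_shape} implies
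\begin{equation}\label{eq_chi}
\begin{aligned}
\sum_l\chi_l(x)&\geq c\,v_\eps(x+\eps y)^N&&\text{for }y\in B_1,\\
\sum_l\chi_l(x)w_l(y)^N&\leq C\,v_{\sigma\eps}(x+\eps y)^N&&\text{for }y\in B_3.
\end{aligned}
\end{equation}

\emph{Step 2: the averaged matrices.} Put
\[
F_l(y):=\int\chi_l(x)M(x+\eps y)\,dx=\int\chi_l(x-\eps y)M(x)\,dx.
\]
This is a bounded Lipschitz map with values in $K$. Apply Lemma~\ref{lm_heat} to $w_l$ and $F_l$, at time $1$ and at the origin. Since $P_1w_l(0)\geq c$, with \eqref{eq_H} we obtain
\begin{multline*}
\int_{B_1}\!\int\chi_l(x)|M(x+\eps y)|\,dx\,dy\\
\leq C\int_{B_3}\!\int\chi_l(x)w_l(y)^N|M(x+\eps y)|\,dx\,dy+C_\sigma P_1|\dv F_l|(0).
\end{multline*}
Summing over $l$ and using \eqref{eq_chi}, we arrive at the claimed inequality with
\[
\omega_\sigma(\eps):=C_\sigma\eps^{-1}\sum_lP_1|\dv F_l|(0).
\]

\emph{Step 3: the error.} Testing \eqref{eq_M} with $\chi_l(\cdot-\eps y)$ gives
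\[
\eps^{-1}\dv F_l(y)=\int\Big(f(x)\chi_l(x-\eps y)-\sum_ig_i(x)\,Y_i(x)\cdot\nabla\chi_l(x-\eps y)\Big)dx.
\]
Write
\[
\pi_j^y(x):=\pi_j(x-\eps y)=\int\beta_j(z+y)v(x+\eps z)\,dz.
\]
By the chain rule,
\[
\eps^{-1}|\dv F_l(y)|\leq C_\sigma\sum_j\Big(\int|f|\,\pi_j^y\,dx+\sum_i\|g_i\|_{p'}\|Y_i\cdot\nabla\pi_j^y\|_p\Big).
\]
By Lemma~\ref{lm_comm} with the kernel $\beta_j(\cdot+y)$, the right-hand side is at most $C_\sigma(1+|y|)\mathcal E$. Integrating against the heat kernel proves the bound on $\omega_\sigma$.

Now assume \eqref{eq_extra}, fix $y$ and let $\eps\to0$. Then $\pi_j^y\to v\int\beta_j$ boundedly a.e., so $\int|f|\pi_j^y\,dx\to0$. Also $Y_i\cdot\nabla\pi_j^y\to0$ in $L^p$, by Lemma~\ref{lm_comm}. Dominated convergence in $y$ gives $\omega_\sigma(\eps)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_main}]
Fix $\sigma\in(0,1)$ with $C_0\sigma^\gamma\leq1/2$. Then also $C_0\sigma\leq1/2$, and iterating Lemma~\ref{lm_iter} gives
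\[
Q(\eps)\leq C_0^jQ(\sigma^j\eps)+\eps\sum_{i=0}^{j-1}2^{-i}\omega_\sigma(\sigma^i\eps).
\]
By Lemma~\ref{lm_decay}, the first term tends to zero as $j\to\infty$. Hence $Q(\eps)\leq2\eps\sup_{(0,\eps]}\omega_\sigma$, which proves both assertions.
\end{proof}

\subsection{Proof of Theorem~\ref{th_chow}}
We first prove (i) for a characteristic function $u$. Let $\Omega$ be a ball as in Definition~\ref{def_H}, and let $\Omega''\Subset\Omega'\Subset\Omega$ be arbitrary concentric balls. Choose $\zeta,\tilde\zeta\in C_0^\infty(\Omega;[0,1])$ with $\zeta=1$ on $\Omega'$ and $\tilde\zeta=1$ on the support of $\zeta$.

By Lemma~\ref{lm_lie}, $\dv(\zeta uZ_\alpha)=u\dv(\zeta Z_\alpha)$ and $(\tilde\zeta Y_i)u=0$. So the assumptions of Proposition~\ref{pr_main}, including \eqref{eq_extra}, hold for the fields $\tilde\zeta Y_i$ and
\[
M:=\zeta uA,\qquad f_\alpha:=u\dv(\zeta Z_\alpha),\qquad g_i:=\zeta u\,(g_{\alpha i})_\alpha,\qquad v:=1-u.
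\]
Since $|A|\geq1$, we get
\begin{equation}\label{eq_small}
\int_{\Omega'}u\,(v_\eps)^N\,dx=o(\eps).
\end{equation}

We conclude in the spirit of \cite{Br}. Let $\delta:=\eps/4$ and
\[
G_\eps:=\{x\in\Omega''\colon1/3<u_\delta(x)<2/3\}.
\]
If $x\in G_\eps$, then $v=1$ on a fixed fraction of $B_\delta(x)$. For $y\in B_\delta(x)$ this ball is contained in $B_{\eps/2}(y)$, so $v_\eps(y)\geq c$. Therefore $\big(u\,(v_\eps)^N\big)_\delta\geq c^N/3$ on $G_\eps$, and \eqref{eq_small} gives $|G_\eps|=o(\eps)$. Consequently
\[
\int_{\Omega''}\big|\nabla\big(\theta(3u_\delta-1)\big)\big|\,dx\leq C|G_\eps|/\eps\to0.
\]
Since $\theta(3u_\delta-1)\to u$ in $L^1_{loc}$, the function $u$ is constant in $\Omega''$. Thus $u$ is locally constant on $\R^d$, hence constant.

For a general $w$ as in (i), the chain rule of Lemma~\ref{lm_comm} gives $X_i\big(\theta(j(w-t))\big)=0$ for all $t\in\R$ and $j\geq1$. Letting $j\to\infty$, we find $X_i\mathbf 1_{\{w>t\}}=0$. So every superlevel set of $w$ is null or has null complement, which proves (i).

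For (ii), \eqref{eq_time} shows that $\mathbf 1_{E(D)}$ is invariant under all the flows. By Lemma~\ref{lm_flow} with $L=0$ and by (i), it is constant. It equals $1$ a.e.\ on $D$, so the constant is $1$.\qed

\subsection{Proof of Theorem~\ref{th_sub}}
By a covering argument, it suffices to prove \eqref{eq_sub} with $O'$ replaced by $\Omega''$. Here $\Omega''\Subset\Omega'\Subset\Omega\subset O$ are concentric balls, and \eqref{eq_A} holds in $\Omega$ for a matrix with rows \eqref{eq_rows}. Take $\zeta,\tilde\zeta$ as above. We write $Xu:=(X_1u,\dots,X_ku)$ and take all norms over $\Omega$.

\emph{Step 1: two functions with disjoint supports.} Let $u,v\colon\Omega\to[0,1]$ satisfy $uv=0$ and $Xu,Xv\in L^2$. Extend them by zero outside $\Omega$. For $\psi:=\zeta b_{\alpha ij}u$, the product rule \eqref{eq_prod} gives $\|\dv(\psi X_l)\|_2\leq C(1+\|Xu\|_2)$ for all $l$. Applying it once more, we get
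\[
\dv\big(\psi(X_j\otimes X_i-X_i\otimes X_j)\big)=\psi[X_i,X_j]+\dv(\psi X_i)X_j-\dv(\psi X_j)X_i.
\]
The left-hand side is divergence free. Hence $M:=\zeta uA$ satisfies \eqref{eq_M} with $f=0$, $Y_i=\tilde\zeta X_i$ and $\|g_i\|_2\leq C(1+\|Xu\|_2)$. Proposition~\ref{pr_main} with $p=2$ yields
\begin{equation}\label{eq_uv}
\int_{\Omega'}u\,(v_\eps)^N\,dx\leq C\eps\big(1+\|Xu\|_2^2+\|Xv\|_2^2\big).
\end{equation}

\emph{Step 2: summing over levels.} By homogeneity we may assume that the sum of norms in \eqref{eq_sub} equals $1$. Let $0<\tau\leq1$. For integers $j$ with $|j|\leq2+1/\tau$, put
\[
u^j:=\theta(j-w/\tau),\qquad v^j:=\theta(w/\tau-j).
\]
Then $u^jv^j=0$, and by the chain rule $\sum_j(|Xu^j|^2+|Xv^j|^2)\leq C\tau^{-2}|Xw|^2$. Summing \eqref{eq_uv} over $j$, we obtain
\[
\sum_j\int_{\Omega'}u^j\,(v^j_\eps)^N\,dx\leq C\eps\tau^{-2}.
\]
Given $x$, choose $j$ with $(j-2)\tau<w(x)\leq(j-1)\tau$. Then $u^j(x)=1$, and $v^j(y)=1$ whenever $w(y)>w(x)+3\tau$. The same argument applies to $-w$. So, for $\eps<\mathrm{dist}(\Omega',\partial\Omega)$, the function
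\[
q(x):=\eps^{-d}\big|\{y\in B_{\eps/2}(x)\colon|w(y)-w(x)|>3\tau\}\big|
\]
satisfies $\int_{\Omega'}q^N\,dx\leq C\eps\tau^{-2}$.

\emph{Step 3: increments.} Let $h\neq0$ be small and $\eps:=4|h|$. Suppose that $x\in\Omega''$ and $|w(x+h)-w(x)|>6\tau$. At every point of
\[
B_{|h|}(x)\subset B_{\eps/2}(x)\cap B_{\eps/2}(x+h),
\]
the value of $w$ differs by more than $3\tau$ from $w(x)$ or from $w(x+h)$. Hence $q(x)+q(x+h)\geq c$. By Chebyshev's inequality, such points $x$ form a set of measure at most $C|h|\tau^{-2}$. For $\tau>1$ there are none. Replacing $\tau$ by $\tau/6$ proves \eqref{eq_sub}.

Integrating \eqref{eq_sub} in $\tau$ gives $\|w(\cdot+h)-w\|^2_{L^2(O')}\leq C|h|\log(1/|h|)$ for small $h$. This implies the bound in $W^{s,2}(O')$ for every $s<1/2$.\qed

\appendix

\section{Auxiliary lemmata}

\begin{lemma}\label{lm_bell}
Let $K$ be an elliptic cone, with $\rho,\kappa$ as in \eqref{eq_cone}. Put $\lambda:=2d\kappa^2$, $N:=4e^\lambda$, $H(0):=0$ and
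\[
H(M):=\rho(M)\exp\Big(e^{\lambda|M|^2/\rho(M)^2}\Big)\qquad\text{for }\rho(M)>0.
\]
Then $H$ is convex and Lipschitz on $K$ and satisfies \eqref{eq_H}. Moreover, for $\mathcal B(w,M):=w^NH(M)$ and every smooth map $U=(w,M)$ from $\R^d$ to $[0,\infty)\times(K\setminus\{0\})$,
\[
\sum_{j=1}^dD^2\mathcal B(U)[\partial_jU,\partial_jU]\geq-Cw^{N-1}|\nabla w|\,|\dv M|,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(M)$, $G:=M/\rho$ and $\varphi:=e^{\lambda|G|^2}$, so that $H=\rho e^\varphi$. On $K\setminus\{0\}$ we have $|G|\leq1$ and $1\leq\varphi\leq e^\lambda$, which gives \eqref{eq_H}. The gradient of $H$ is $0$-homogeneous, hence bounded on $K\setminus\{0\}$.

Let dots denote derivatives along a straight line in the $(w,M)$ space. From $M=\rho G$ we get $\rho\ddot G+2\dot\rho\dot G=0$. Therefore
\[
\dot H=H\Big(\frac{\dot\rho}\rho+\dot\varphi\Big),\qquad\ddot H=\rho\,D_G^2(e^\varphi)[\dot G,\dot G]=H\Big(2\lambda\varphi|\dot G|^2+\frac{1+\varphi}\varphi\dot\varphi^2\Big).
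\]
In particular $H$ is convex. The remaining claim is trivial where $w=0$. For $w>0$,
\[
\frac{\ddot{\mathcal B}}{w^{N-2}H}=N(N-1)\dot w^2+2Nw\dot w\Big(\frac{\dot\rho}\rho+\dot\varphi\Big)+w^2\Big(2\lambda\varphi|\dot G|^2+\frac{1+\varphi}\varphi\dot\varphi^2\Big).
\]
The terms containing $\dot\varphi$ add up to at least $-N^2\dot w^2\varphi/(1+\varphi)$. Since $N\geq4\varphi\geq4$,
\[
N(N-1)-\frac{N^2\varphi}{1+\varphi}=\frac{N^2}{1+\varphi}-N\geq\frac{N^2}{4\varphi}.
\]
Summing over the directions $\partial_jU$, we obtain
\begin{align*}
\frac{\sum_jD^2\mathcal B(U)[\partial_jU,\partial_jU]}{w^{N-2}H}&\geq\frac{N^2}{4\varphi}|\nabla w|^2+2\lambda\varphi w^2|\nabla G|^2-2Nw|\nabla w|\frac{|\nabla\rho|}\rho\\
&\geq2Nw|\nabla w|\Big(\kappa\sqrt d\,|\nabla G|-\frac{|\nabla\rho|}\rho\Big).
\end{align*}
Finally, $\dv M=G\nabla\rho+\rho\dv G$, so \eqref{eq_cone} gives
\[
|\nabla\rho|\leq\kappa|G\nabla\rho|\leq\kappa|\dv M|+\kappa\sqrt d\,\rho|\nabla G|.
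\]
As $H/\rho$ is bounded, the claim follows.
\end{proof}

The last statement is the commutator lemma of DiPerna and Lions \cite{DL}. We recall the proof because we need the dependence on the kernel.

\begin{lemma}\label{lm_comm}
Let $1\leq p<\infty$, $Y\in W^{1,p}(\R^d;\R^d)$, $v\in L^\infty(\R^d)$ and $Yv\in L^p(\R^d)$. For $\beta\in C_0^\infty(\R^d)$ put $v^\beta_\eps(x):=\int\beta(z)v(x+\eps z)\,dz$. Then
\[
\|Y\cdot\nabla v^\beta_\eps\|_p\leq C_d\big(\|Yv\|_p+\|v\|_\infty\|DY\|_p\big)\int\big(|\beta|+|z||\nabla\beta|\big)\,dz,
\]
and $Y\cdot\nabla v^\beta_\eps\to(\int\beta)\,Yv$ in $L^p$ as $\eps\to0$. Moreover, $Y(\phi(v))=\phi'(v)\,Yv$ for every $\phi\in C^1(\R)$. The last two assertions hold locally if the assumptions hold locally.
\end{lemma}

\begin{proof}
By the definition of $Yv$,
\begin{multline*}
Y(x)\cdot\nabla v^\beta_\eps(x)=(Yv)^\beta_\eps(x)\\
+\int\Big(\nabla\beta(z)\cdot\frac{Y(x+\eps z)-Y(x)}\eps+\beta(z)\dv Y(x+\eps z)\Big)v(x+\eps z)\,dz.
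\end{multline*}
Minkowski's inequality gives the bound. As $\eps\to0$, the integral converges in $L^p$ to
\[
v(x)\int\big(\nabla\beta(z)\cdot DY(x)z+\beta(z)\dv Y(x)\big)\,dz,
\]
which is zero by integration by parts. The chain rule follows by passing to the limit in
\[
\dv(\phi(v_\eps)Y)-\phi(v_\eps)\dv Y=\phi'(v_\eps)\,Y\cdot\nabla v_\eps.
\]
For the local statements, multiply $Y$ by a cutoff function.
\end{proof}

\end{document}
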